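\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\PT}{\textnormal{\textsf{P}}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\up}{{\uparrow}}

\title{A complexity dichotomy for constraints over nested sets
with membership literals and a Boolean operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
By a fragment of set theory we mean a finite stock of unquantified formulae
built from Boolean equations and from atoms $x\in y$ and $x=\{y\}$ between
variables. Its satisfiability problem concerns conjunctions of instances of
these formulae, interpreted over the well-founded sets.

We prove that this problem is in \PT{} or \NP-complete whenever the fragment
contains $x=\varnothing$, $x\in y$, $x\notin y$, and at least one of
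$x=y\cup z$, $x=y\cap z$, $x=y\setminus z$. The remaining formulae are
arbitrary, and a decidable criterion separates the two cases.

The hypothesis cannot simply be dropped: every problem in \NP{} is
polynomial-time Turing equivalent to the satisfiability problem of some
fragment. Hence, unless $\PT=\NP$, unrestricted fragments obey no dichotomy
and their tractability is undecidable.
\end{abstract}

\section*{Introduction}

A proof checker based on set theory needs to know which forms of inference it
can afford. Two complexity taxonomies were drawn up for this purpose, one for
Boolean relators \cite{I} and one for membership relators \cite{II}. Cantone,
De Domenico, Maugeri, and Omodeo \cite{IV} connected the two settings by a
quadratic translation of constraints with singletons into Boolean formulae.

That translation relates two \NP-complete languages. It does not tell us which
\emph{parts} of the nested language are tractable. Nor do the two taxonomies,
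each of which draws on a fixed list of constructs. They do not cover a prover
that mixes membership with equations, or that uses formulae such as
\[
x\in y\rightarrow u=v,\qquad y\in x\vee z\in x,\qquad
x\cap v\neq\varnothing\rightarrow x\subseteq v,
\]
the last of which is produced by the translation itself. We therefore ask for
a taxonomy of all finite collections of unquantified formulae over nested sets.

Our main result, Theorem~\ref{thm:dich}, supplies one for all collections that
contain $x=\varnothing$, $x\in y$, $x\notin y$, and the graph of one of the
operators $\cup,\cap,\setminus$. The other formulae may have any number of
variables and any propositional structure, and may contain singleton atoms.
Satisfiability is polynomial if a few closure conditions hold, and
\NP-complete otherwise. The conditions can be checked mechanically, and two
algorithms, one for union and one for intersection, cover all the cases in
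which they hold. Foundation is essential to the argument: with either operator
at hand, a membership atom can be made to close a membership cycle, and this
restricts severely the formulae that can be added without causing hardness.

Theorem~\ref{thm:rich} shows that, unless $\PT=\NP$, no such taxonomy exists
for unrestricted collections, since these reach every polynomial-time Turing
degree in \NP.

\begin{center}------------\end{center}

Sec.~\ref{sec:frag} introduces fragments and finite descriptions of their
models. Sec.~\ref{sec:rich} proves the negative result. Sec.~\ref{sec:dich}
states the closure conditions, proves that their failure causes \NP-hardness,
and gives the two algorithms. Earlier work, and the ideas borrowed from it, are
discussed in Sec.~\ref{sec:rel}.

\section{Fragments of the theory of nested sets}\label{sec:frag}

Our atoms have the forms
\[
s=t,\qquad x\in y,\qquad x=\{y\},
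\]
where $x,y$ are variables and $s,t$ are terms built from variables,
$\varnothing$, $\cup$, $\cap$, and $\setminus$. We call them \emph{equations},
\emph{memberships}, and \emph{singleton atoms}. Variables range over the von
Neumann universe.

A \emph{scheme} is a propositional combination of atoms, and a \emph{fragment}
is a finite set $\Gamma$ of schemes. An \emph{instance} of a scheme results
from substituting variables, not necessarily distinct, for its variables. A
\emph{$\Gamma$-conjunction} is a conjunction of instances of members of
$\Gamma$, and $\Sat(\Gamma)$ is the satisfiability problem for
$\Gamma$-conjunctions. Satisfiability of arbitrary schemes is in \NP{}
\cite{COP}, and so is every $\Sat(\Gamma)$.

\begin{definition}
For $\odot\in\{\cup,\cap,\setminus\}$, a fragment is \emph{$\odot$-based} if it
contains the schemes $x=\varnothing$, $x\in y$, $x\notin y$, and $x=y\odot z$.
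It is \emph{based} if it is $\odot$-based for some $\odot$.
\end{definition}

\subsection{Diagrams}

We reserve a variable $o$, tacitly accompanied by $o=\varnothing$, and count it
among the variables of every formula. Capital letters $A,P,Q,S,T,V,W,X,Y$
denote finite sets of variables.

Let $M$ be a set assignment over $V$. The \emph{trace} of a set $e$ is
$\tr(e)=\{x\in V: e\in Mx\}$. The \emph{diagram of $M$} is the pair $(D,r)$,
where $D$ is the family of all traces and $r(x)=\tr(Mx)$.

\begin{definition}
Let $D$ be a family of subsets of $V\setminus\{o\}$, called \emph{traces}, with
$\emptyset\in D$. Write $x\equiv y$ if $x$ and $y$ lie in the same traces, and
call $x$ \emph{empty} if $x\equiv o$. Let $r\colon V\to D$ give each variable a
\emph{row}. The pair $(D,r)$ is a \emph{diagram} if $x\equiv y$ implies
$r(x)=r(y)$, and the graph with an edge from $x$ to each variable in $r(x)$ is
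acyclic.
\end{definition}

In a diagram, the membership $x\in y$ holds if $y$ lies in $r(x)$. An equation
holds if every trace, read as a truth assignment, gives its two sides the same
value. Thus an assignment and its diagram satisfy the same singleton-free
formulae. A diagram is \emph{restricted} to $S$ by keeping the variables of $S$
and intersecting traces and rows with $S$.

The following lemma adapts the flat models of \cite{IV}.

\begin{lemma}\label{lem:real}
Every diagram is the diagram of an assignment of hereditarily finite sets, none
of which is a singleton.
\end{lemma}
\begin{proof}
Choose two \emph{tokens} for each nonempty trace, all distinct and of the same
positive finite rank $\flat$. By recursion along the acyclic graph, put
\[
Mx=\{\text{tokens of the traces containing }x\}\cup\{My: x\in r(y)\}.
\]
If $x$ is empty then $Mx=\emptyset$. Otherwise $Mx$ has at least two members
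and rank above $\flat$. So no value is a token. Equivalent variables receive
equal values, because rows are traces, and inequivalent ones are separated by a
token. Hence each token has its intended trace, $My$ has trace $r(y)$, and all
other sets have empty trace. \qed
\end{proof}

\subsection{Formulae expressible in based fragments}

As in \cite{IV}, a formula is \emph{existentially expressible} if it is
equivalent to a $\Gamma$-conjunction with some variables existentially
quantified. For example, $x\in w\wedge y\notin w$ expresses $x\neq y$. It
follows that $\setminus$-based fragments are \NP-complete, since conjunctions
of literals $x=y\setminus z$ and $x\neq y\setminus z$ already are \cite{I}.

\begin{lemma}\label{lem:expr}
Let $\odot\in\{\cup,\cap\}$, and let $F$ be a $\odot$-closed family of subsets
of $S$. The four schemes required of a $\odot$-based fragment existentially
express $x\subseteq y$ and the following formulae:
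\begin{itemize}
\item the \emph{demand} $[X;Y]$, for $X\neq\emptyset$: some set belongs to all
variables of $X$ and to none of $Y$;
\item the \emph{row condition} $\tr(u)\cap S\in F$, for a variable $u$;
\item the \emph{bound} ``$\tr(e)\cap S\in F$ for all sets $e$'', provided that
$\emptyset\in F$.
\end{itemize}
\end{lemma}
\begin{proof}
Inclusions and demands are immediate. A $\cap$-closed family is defined by Horn
clauses $x_1\wedge\dots\wedge x_k\rightarrow y$, where $y$ may be $o$. Such a
clause is imposed on $u$ by
$u\in s\wedge s\cap x_1\cap\dots\cap x_k\subseteq y$, with witness $s=\{u\}$.
If $\emptyset\in F$ then $k\geq1$, and $x_1\cap\dots\cap x_k\subseteq y$
imposes it on all sets.

A $\cup$-closed family is defined by clauses with at most one premise $x$ and
with conclusion $y_1\vee\dots\vee y_k$. Let $y=o\cup y_1\cup\dots\cup y_k$. For
$u$, use $u\notin s\wedge x\subseteq y\cup s$, with witness
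$s=x\setminus\{u\}$, or just $u\in y$ if there is no premise. If
$\emptyset\in F$ the premise is present, and $x\subseteq y$ gives the bound.
\qed
\end{proof}

\section{Unrestricted fragments capture every problem in \NP}\label{sec:rich}

Fix a language $\mathcal L\subseteq\{0,1\}^*$ in \NP. By the Cook--Levin
theorem, from a word $w$ we can compute in polynomial time a 3-CNF formula
$\Phi_w$ that is satisfiable exactly when $w\in\mathcal L$. Take a
deterministic polynomial-time machine with $k\geq5$ stacks that behaves as
follows. It starts with $w$ on stacks 1 and 2, and never alters stack 1. It
\emph{announces} the clauses of $\Phi_w$ in turn, by entering a state that
records the three signs while the names of the three letters are on stacks
3, 4, and 5. Finally it enters the state $\mathsf{halt}$.

Write $\tup{a,b}$ for the term $\{\{a\}\}\cup\{\{a\}\cup\{b\}\}$, and nest
longer tuples to the right. Represent the states, the stack symbols, and three
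tags $\mathsf{in},\mathsf{var},\mathsf{err}$ by distinct sets among
$\{\emptyset\},\{\{\emptyset\}\},\dots$ Represent the empty word by
$\emptyset$, the word $aw$ by $\tup{a,w}$, and a configuration by the tuple of
its state and stacks. A move is then a pair of terms $s=\tup{q,s_1,\dots,s_k}$
and $s'$, with every variable of $s'$ occurring in $s$. Consider these rules
about a further variable $t$, the \emph{store}:
\[
\begin{array}{lrcl}
\text{(R1)}\quad&\mathsf{true}&\rightarrow&\tup{\mathsf{in},\varnothing}\in t,\\
\text{(R2)}&\tup{\mathsf{in},\sigma}\in t&\rightarrow&
 \tup{\mathsf{in},\tup{a,\sigma}}\in t\quad\text{for each input symbol }a,\\
\text{(R3)}&\tup{\mathsf{in},\sigma}\in t&\rightarrow&
 \tup{\mathsf{start},\sigma,\sigma,\varnothing,\dots,\varnothing}\in t,\\
\text{(R4)}&s\in t&\rightarrow&s'\in t\wedge\chi_s\quad\text{for each move }(s,s'),\\
\text{(R5)}&\tup{\mathsf{halt},\sigma_1,\dots,\sigma_k}\in t&\rightarrow&
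 \tup{\mathsf{err},\sigma_1}\notin t.
\end{array}
\]
Here $\chi_s$ is $\mathsf{true}$ unless $q$ is an announcing state. In that
case it is
\[
\tup{\mathsf{err},s_1}\in t\ \vee\
\bigvee_{j=3}^{5}\pm\big(\tup{\mathsf{var},s_1,s_j}\in t\big),
\]
with the signs recorded by $q$.

To turn a rule into a scheme, name each occurrence of a non-variable subterm by
a new variable, defined by an atom $x=\varnothing$, $x=\{y\}$, or $x=y\cup z$.
Conjoin each defining atom to the side of the rule on which the subterm occurs.
Outside the implication, conjoin
\[
n_0=\varnothing\wedge n_1=\{n_0\}\wedge n_2=\{n_1\}\wedge
n_0\in t\wedge n_1\in t\wedge n_2\in t .
\]
These schemes form the fragment $\Gamma_{\mathcal L}$.

\begin{lemma}\label{lem:rich}
$\Sat(\Gamma_{\mathcal L})$ is decidable in polynomial time with an oracle for
$\mathcal L$, and $\mathcal L$ is polynomial-time many-one reducible to
$\Sat(\Gamma_{\mathcal L})$.
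\end{lemma}
\begin{proof}
Call a set \emph{thin} if it and all sets in its transitive closure have at
most two members. The subterms of our rules take thin values at thin arguments.

Given a $\Gamma_{\mathcal L}$-conjunction $I$, we gradually \emph{fix}
variables at thin values and collect a set $K(t)$ for each store $t$. First fix
the variables that play the roles of $n_0,n_1,n_2$. A conjunct is \emph{ready}
if the variables of its premise, other than its store $t$, are fixed and
satisfy their defining atoms, and the value of the premise term lies in $K(t)$.
Conjuncts of type (R1) are always ready. To \emph{fire} a ready conjunct, fix
the variables of its conclusion as their defining atoms dictate. For types
(R1)--(R4), also add to $K(t)$ the tuple asserted to be in $t$, ignoring
$\chi_s$.

Fire each conjunct once, when it becomes ready. The fixed values, and the
inclusions $K(t)\subseteq t$, are correct in every model of $I$. So we reject
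if a variable receives two values, or if a store is fixed, for a store has at
least three members. Each firing builds a bounded number of sets from earlier
ones. With shared representations, the process takes polynomial time.

Suppose we have not rejected. By induction, each member of $K(t)$ is
$\tup{\mathsf{in},w}$ or a configuration of the run on $w$, for some word $w$
of length at most $|I|$. Let $H$ be the set of words for which a conjunct of
type (R5) has fired. We claim that $I$ is satisfiable if and only if
$H\subseteq\mathcal L$.

Let $M$ satisfy $I$, and let (R5) have fired for $w$ with store $t$. Tracing
the firings backwards, we find a fired conjunct with store $t$ for every move
of the run on $w$. As $\tup{\mathsf{err},w}\notin Mt$, the formulae $\chi_s$
show that $\Phi_w$ is satisfied by making true the letters $p$ with
$\tup{\mathsf{var},w,p}\in Mt$.

Conversely, let $H\subseteq\mathcal L$, and choose a satisfying assignment of
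$\Phi_w$ for each $w\in H$. Let $Z$ consist of the tuples
$\tup{\mathsf{var},w,p}$ with $w\in H$ and $p$ true, and the tuples
$\tup{\mathsf{err},w}$ with $w\notin H$ and $|w|\leq|I|$. Give the fixed
variables their values. Give every other variable $v$ the value
\[
\{\emptyset,\{\emptyset\},\{\{\emptyset\}\}\}\cup K(v)\cup Z,
\]
where $K(v)=\emptyset$ if $v$ is not a store. Such a value is not thin, but its
members are. Suppose the premise of a conjunct holds. Its term has a thin
value, and by the defining atoms so have all its subterms. Hence the
corresponding variables are fixed. The first component of the term is
$\mathsf{in}$ or a state, so its value lies in $K(t)$. The conjunct has
therefore fired, and its conclusion holds by the choice of $Z$. This proves the
claim, and with it the first assertion.

For the second, given $w$, list the rule applications that build
$\tup{\mathsf{in},w}$, start the machine, follow its run, and apply (R5). Write
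the corresponding conjuncts with a single store and with one variable for each
set that occurs as the value of a subterm or of $n_0,n_1,n_2$. They all fire,
no rejection occurs, and $H=\{w\}$. \qed
\end{proof}

\begin{theorem}\label{thm:rich}
Every language in \NP{} is polynomial-time Turing equivalent to $\Sat(\Gamma)$
for some fragment $\Gamma$. If $\PT\neq\NP$, then some $\Sat(\Gamma)$ is
neither in \PT{} nor \NP-complete, and it is undecidable whether a given
fragment has $\Sat(\Gamma)\in\PT$.
\end{theorem}
\begin{proof}
The first assertion is Lemma~\ref{lem:rich}. If $\PT\neq\NP$, Ladner's theorem
\cite{Lad} gives a language in $\NP\setminus\PT$ that is not \NP-hard under
polynomial-time Turing reductions, whence the second. Finally, given a Turing
machine, let $\mathcal L$ consist of the satisfiable propositional formulae
$\Phi$ such that the machine halts on empty input within $|\Phi|$ steps. We can
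construct $\Gamma_{\mathcal L}$ effectively. Its satisfiability problem is
\NP-complete if the machine halts, and in \PT{} otherwise. \qed
\end{proof}

\section{A dichotomy for based fragments}\label{sec:dich}

Fix $\odot\in\{\cup,\cap\}$ and a $\odot$-based fragment $\Gamma$. Let
$\varphi^-$ denote the result of replacing all singleton atoms in $\varphi$ by
$\mathsf{false}$. A \emph{constraint} is a conjunction of instances of formulae
$c^-$ with $c\in\Gamma$ and of formulae listed in Lemma~\ref{lem:expr}. By a
\emph{model} of a constraint we mean a diagram that satisfies it.

A model $(D,r)$ of a constraint $L$ is \emph{full} if every model $(D',r')$ of
$L$ has $D'\subseteq D$ and
\[
r'(o)\subseteq r(o)\ \text{ if }\odot=\cup,\qquad\quad
r'(o)\supseteq r(o)\ \text{ if }\odot=\cap.
\]
All full models have the same traces and the same row of $o$. A trace $P$ of a
diagram is \emph{upper} if $r(x)\subseteq P$ for all $x$ in $P$. Let $D^\odot$
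be the closure of $D$ under $\odot$. Passing from $(D,r)$ to $(D^\odot,r)$
preserves $\equiv$ and commutes with restriction.

Here are the conditions that govern tractability. The first concerns the
schemes, and the others concern a satisfiable constraint $L$.
\begin{description}
\item[(C0)] If an assignment with diagram $(D,r)$ satisfies $c\in\Gamma$, then
$(D^\odot,r)$ satisfies $c^-$.
\item[(C1)] $L$ has a full model, and its family of traces is $\odot$-closed.
\item[(C2)] (For $\cup$.) Let $P$ be an upper trace of a full model $N$, and
let $M$ be any model. Then some full model has the rows of $N$ on $P$, and the
rows of $M$ on all variables outside $P$ that are nonempty in $M$.
\item[(C3)] (For $\cup$.) Let $P$ be an upper trace of the full models
$(D,r_0)$ and $(D,r_1)$. If they differ only on memberships $x\in y$ with $x$
outside $P$ and $y$ in $P$, then $(D,r_0\cup r_1)$ is a model.
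\item[(C4)] (For $\cap$.) There is a full model each of whose memberships
$x\in y$ holds in all models in which $x$ is nonempty.
\end{description}
Operations on row maps are taken pointwise. The model in (C4) is unique, and we
call it the \emph{least} model. We shall see that a violation of any condition
makes $\Sat(\Gamma)$ \NP-hard, and that tractability follows once the
conditions hold for finitely many \emph{local} constraints.

\subsection*{Classification examples}

\begin{example}
The scheme $x\cap v\neq\varnothing\rightarrow x\subseteq v$ from \cite{IV}
allows each of the traces $\{x\}$ and $\{x,v\}$, but not both. It violates
(C1), so it makes every based fragment \NP-complete.
\end{example}

\begin{example}
The scheme $x\in y\vee x\in z$ is a row condition for $\cup$, but violates
(C4) for $\cap$. Its mirror image $y\in x\vee z\in x$ violates (C2) as well as
(C4). For (C2), let $N$ have $y\in x$ and $r(z)=\emptyset$, let $P=\{z\}$, and
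let $M$ have $z\in x$ and $\varnothing\neq y\notin x$.
\end{example}

\begin{example}
Add to the four schemes required for $\cap$ finitely many Horn clauses over
atoms $x=y$ and $x\in y$. Such an atom holds in
$((D_0\cup D_1)^\cap,\,r_0\cap r_1)$ exactly when it holds in both $(D_0,r_0)$
and $(D_1,r_1)$. This operation therefore preserves every constraint. It yields
(C0), (C1), and (C4), so the fragment is polynomial.
\end{example}

\subsection{Unless $\Sat(\Gamma)$ is \NP-hard, full models exist}\label{sec:full}

\emph{Throughout Secs.~\ref{sec:full}--\ref{sec:cap} we assume that
$\Sat(\Gamma)$ is not \NP-hard.}

\begin{lemma}\label{lem:sing}
A $\Gamma$-conjunction $I$ is satisfiable if and only if $I^-$ is.
\end{lemma}
\begin{proof}
The `if' part follows from Lemma~\ref{lem:real}. For the converse, note that no
satisfiable $\Gamma$-conjunction entails an atom $z=\{x\}$. Otherwise variables
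$u\subseteq z$ would take just two values, on which $\odot$ and $\neq$ simulate
any Boolean circuit.

So, given a singleton atom $z=\{x\}$ of a satisfiable $I$, some assignment
satisfies $I$ and falsifies the atom. In it, either $x\notin z$ or $z$ has a
member other than $x$. Both statements are expressible. Add the true one to
$I$, and pass to the next singleton atom. In the end we obtain an assignment
that satisfies $I$ and falsifies all its singleton atoms. \qed
\end{proof}

By Lemmas~\ref{lem:expr} and \ref{lem:sing}, we reach a contradiction whenever
we reduce an \NP-hard problem to the satisfiability of constraints built from a
fixed finite stock of formulae. Most of our reductions follow one plan.

A \emph{switch} is a constraint $G$ with two formulae $\pi_0,\pi_1$ that are
consistent with $G$ separately but not jointly. Suppose the members of a finite
set of constraints are separately, but not jointly, consistent with a
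satisfiable $G$. Then we obtain a switch by moving into $G$ all but two members
of a minimal inconsistent subset.

Satisfiability is \NP-complete for sets of clauses with at most three letters,
each clause being wholly positive or wholly negative \cite{GJ}. Given such a
set and a switch, take a copy of $G$ for each letter. For each positive clause
add a \emph{monitor}: a constraint implying that $\pi_1$ holds in at least one
of the copies concerned. Do likewise for negative clauses and $\pi_0$. A model
of the result satisfies the clauses, if we make true the letters whose copies
satisfy $\pi_1$. Only the converse will need checking. For this we fix models
$M_i$ of $G\wedge\pi_i$, distribute them over the copies according to a
satisfying truth assignment, and combine them so that the monitors can be met.

We allow $G$ to have two \emph{markers} $m,m'$. These are variables that occur
only in membership literals and row conditions, and for which $G$ contains
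$o\in m$, $o\in m'$, and $m\in m'$. In any model we may close the family of
traces under insertion and deletion of markers, and we shall do so.

Suppose several diagrams share only $o$ and the markers, if any. Their
\emph{product} has as traces all unions of one trace from each. A marker gets
the union of its rows, and an empty variable gets the union of the rows of $o$.
Other variables keep their rows. Nonempty unshared variables from different
factors are inequivalent. A simple cycle that is not confined to one factor
would contain a path from $m'$ to $m$ within a factor, contradicting
$m\in m'$. So the product is a diagram, and it restricts to each factor.

Call \emph{request} any demand that mentions no marker, and also
\begin{itemize}
\item for $\cup$, any membership $e\in y$ in which $e$ is $o$ or a marker;
\item for $\cap$, any literal $o\notin y$.
\end{itemize}

\begin{lemma}\label{lem:indep}
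Requests that are separately consistent with a satisfiable constraint $G$ are
jointly consistent with it.
\end{lemma}
\begin{proof}
Otherwise there is a switch in which $\pi_0,\pi_1$ are requests. Suppose that
$\pi_0=[X;Y]$. If $G\wedge\pi_1\wedge[X;\emptyset]$ is unsatisfiable, replace
$\pi_0$ by $[X;\emptyset]$. If it is satisfiable, add $[X;\emptyset]$ to $G$.
Either way we still have a switch. Treat $\pi_1$ in the same manner.

Let the copies share only $o$ and the markers. Combine the models by their
product, and realize it by Lemma~\ref{lem:real}. For a clause whose copies are
numbered $1,\dots,k$, there are three kinds of monitor.

If the request is a membership literal, the disjunction of its $k$ copies is a
row condition on a shared variable.

If it is $[X;\emptyset]$, the disjunction is again expressible. For $\cup$, say
that $p_1\cup\dots\cup p_k$ has a member, where $p_i$ is included in all
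variables of $X^i$. For $\cap$, put $p_0=o$ and $p_i=\bigcap X^i$. Then say
that $p_0,\dots,p_k$ are not all equal, by means of $p_i\in w_i$ and
$w_0\cap\dots\cap w_k=\varnothing$.

In the remaining case the request is $[X;Y]$, and $G$ entails $[X;\emptyset]$.
Take a new variable $u$ that belongs to all of $X^1$ and to none of $Y^k$. For
$j<k$, add $u\in y\rightarrow u\in x$ for all $y$ in $Y^j$ and $x$ in
$X^{j+1}$. If the request failed in all $k$ copies, these implications would
put $u$ into a variable of $Y^k$. If it holds in copy $i$, choose a trace
containing $X^j$ in each copy $j<i$, a witness of the request in copy $i$, and
the empty trace elsewhere. Their union is the trace of a suitable value for
$u$. \qed
\end{proof}

\begin{lemma}\label{lem:C01}
{\rm(C0)} holds, and {\rm(C1)} holds for every satisfiable constraint $L$.
\end{lemma}
\begin{proof}
The presence of a given nonempty trace is a demand. So Lemma~\ref{lem:indep},
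applied to all requests consistent with $L$, yields a full model $(D,r)$.

Regard $D$ as a Boolean relation. By Schaefer's theorem \cite{Sch}, a finite
set of Boolean relations that includes both constants has an \NP-complete
satisfiability problem unless all its relations are preserved by one of
conjunction, disjunction, majority, and ternary sum modulo~2. Of these four,
only $\odot$ preserves the graph of $\odot$. Thus, if $D$ is not
$\odot$-closed, the problem for $D$, the graph of $\odot$, and the constants is
\NP-hard. Reduce it to constraints by representing each Boolean unknown $z$ by
$u\in z$, for one fixed variable $u$. The constants and the graph of $\odot$
become row conditions. For each occurrence of $D$, take a new copy of $L$ and
tie its variables $x$ to the arguments $z$ by $u\in x\leftrightarrow u\in z$.
In every model, the trace of $u$ on each copy lies in $D$. In the product of
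full models, every combination of members of $D$ is a trace. So the reduction
is correct, and (C1) follows.

For (C0), conjoin to $c$ the membership literals true in $(D,r)$, demands for
all nonempty traces of $D$, and the bound $D^\odot$. By Lemmas~\ref{lem:expr}
and \ref{lem:sing}, the result stays satisfiable when $c$ is replaced by $c^-$.
By (C1), its full model is $(D^\odot,r)$. \qed
\end{proof}

\subsection{Unless $\Sat(\Gamma)$ is \NP-hard, the conditions for union hold}

Let $\odot=\cup$, and let $L$ be a satisfiable constraint with variable set
$S$.

\begin{lemma}\label{lem:C2}
$L$ satisfies {\rm(C2)}.
\end{lemma}
\begin{proof}
Let $r_N,r_M$ be the two row maps, and let $A$ consist of the variables outside
$P$ that are nonempty in $M$. Form $G$ by adding to $L$ new markers $m,m'$ and
the row conditions
\[
\begin{array}{ll}
x\in m'\ \vee\ \tr(x)\cap S=r_N(x)\qquad&\text{for $x$ in $P$},\\
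x\in m\ \vee\ \tr(x)\cap S=r_M(x)&\text{for $x$ in $A$}.
\end{array}
\]

Extend $N$ by adding both markers to the row of every variable of
$S\setminus P$, and by putting $r(m)=\{m'\}$ and $r(m')=P$. This respects
$\equiv$ because $P$ is a trace, and creates no cycle because $P$ is upper. We
obtain a model of $G$ that satisfies the requests expressing fullness on $S$,
and the requests $m'\in x$ for $x$ in $P$.

Next fix $x$ in $A$ and a trace $T$ of $M$ that contains it. Extend $M$ by
adding $m'$ to the rows of all variables of $S$, and $m$ to the rows of the
empty ones. Put $r(m)=T\cup\{m'\}$ and $r(m')=\emptyset$. No cycle arises,
since no edge enters an empty variable. We obtain a model of $G$ that satisfies
the request $m\in x$.

By Lemma~\ref{lem:indep}, one model of $G$ satisfies all these requests.
Foundation then excludes $x\in m'$ for $x$ in $P$, and $x\in m$ for $x$ in $A$.
So its restriction to $S$ is a full model with the required rows. \qed
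\end{proof}

\begin{lemma}\label{lem:C3}
$L$ satisfies {\rm(C3)}.
\end{lemma}
\begin{proof}
Put $Q=S\setminus P$. Add to $L$ the requests expressing fullness and all
membership literals on which $r_0$ and $r_1$ agree. Each of the remaining
memberships is consistent with the result. If $(D,r_0\cup r_1)$ is not a model,
they are not jointly consistent. This gives a switch in which $\pi_i$ is
$x_i\in y_i$, with $x_i$ in $Q$ and $y_i$ in $P$.

Let the copies share all of $Q$. The monitors are then row conditions on $x_0$
and $x_1$. To combine the models, take as traces all sets of variables whose
restriction to every copy lies in $D$. Each member of $D$ extends to such a
set, by repeating it in all copies. A variable of $Q$ gets the union of its
rows, which is a trace because these rows agree on $Q$. A variable in a copy of
$P$ keeps its row, which is a trace because it avoids $Q$.

Each copy of $P$ is itself a trace, so equivalent variables lie in a common
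copy and get equal rows. The edges within $Q$ are the same in all copies, and
no edge leaves a copy of $P$. Hence there is no cycle. The combination is thus
a diagram that restricts to the given models, which completes the reduction.
\qed
\end{proof}

\subsection{Unless $\Sat(\Gamma)$ is \NP-hard, the condition for intersection
holds}\label{sec:cap}

Let $\odot=\cap$. We need to combine diagrams along a graph that has cycles.

Consider finitely many diagrams, called \emph{blocks}, whose families of traces
are $\cap$-closed. A \emph{joint} is a variable other than $o$ that occurs in
several blocks. Assume that each block has at most two joints, that each joint
$p$ is nonempty in all its blocks, and that these blocks agree on $o\in p$.
Regard a block with two joints as an edge between them. A \emph{step} from $v$
to $w$ is a statement $v\subseteq w$ or $v\in w$ that holds in some block.

\begin{lemma}\label{lem:join}
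Suppose that
\begin{enumerate}
\item[\rm(i)] the graph of joints has no cycle of length below $6$, and in
particular no parallel edges;
\item[\rm(ii)] there are no steps $p\subseteq q$ and $q\subseteq p'$ between
joints with $p\neq q\neq p'$;
\item[\rm(iii)] no simple cycle of steps passes through two joints.
\end{enumerate}
Then some diagram with a $\cap$-closed family of traces restricts to every
block.
\end{lemma}
\begin{proof}
Let $D$ consist of the sets of variables that restrict to a trace in every
block. Write $\up T$ for the closure of $T$ under inclusion steps. Let
$\mathcal K$ be one block, or the collection of all blocks at one joint. Let
$T$ be a set of variables of $\mathcal K$ that restricts to a trace in each
block of $\mathcal K$. We claim that $\up T$ lies in $D$ and agrees with $T$ on
$\mathcal K$.

By (ii), a joint in $\up T$ either lies in $T$ or includes an adjacent joint
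that lies in $T$. By (i), no edge outside $\mathcal K$ connects two joints of
$\mathcal K$. So $\up T$ agrees with $T$ on $\mathcal K$. Now take a block $B$
outside $\mathcal K$. There $\up T$ consists of the supersets of those joints
of $B$ that lie in $\up T$. The supersets of one joint form a trace, namely the
intersection of all traces containing it. If both joints of $B$ lie in $\up T$,
one is included in the other. Indeed, otherwise each would be within one edge
of $\mathcal K$ without using $B$. As the joints of $\mathcal K$ are within two
edges of each other, $B$ would lie on a cycle of length at most $5$. This
proves the claim. In particular, $D$ restricts onto the traces of every block.

Give the empty variables the union of the rows of $o$. Give a joint, and the
variables equivalent to it in a block, the row $\up T$, where $T$ is the union
of the rows of that joint. Give any other variable the row $\up T$, where $T$
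is its old row. By the claim, these rows lie in $D$ and restrict correctly.

The claim also shows that $\up\{v\}\in D$ for nonempty $v$. Hence nonempty
variables equivalent in $D$ lie on a closed walk of inclusion steps. By (ii)
this walk meets at most one joint, so they have received equal rows. Finally, a
cycle in the new graph would yield a simple cycle of steps that includes a
membership. By (iii) it would lie in one block, which is impossible by
Lemma~\ref{lem:real} and foundation. \qed
\end{proof}

\begin{lemma}\label{lem:C4}
Every satisfiable constraint $L$ satisfies {\rm(C4)}.
\end{lemma}
\begin{proof}
Identify a full model with its set of true memberships. We first show that the
family $R$ of these sets is closed under intersection.

Otherwise choose $a,b\in R$ with $a\cap b\notin R$ whose symmetric difference
is as small as possible. Form $G$ by adding to $L$ the requests expressing
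fullness and the membership literals on which $a$ and $b$ agree. Let $d$ be a
model of $G$ other than $a,b$. By minimality, $a\cap d$ and $b\cap d$ lie in
$R$. Their intersection is $a\cap b$, so minimality again gives $d=a\cup b$.
Thus the models of $G$ are $a$, $b$, and possibly $a\cup b$.

Choose a membership $\alpha$, say $x\in y$, in $a\setminus b$, and a membership
$\beta$, say $x'\in y'$, in $b\setminus a$. Then $G$ entails
$\alpha\vee\beta$. Both $x$ and $x'$ are nonempty, since full models agree on
the row of $o$.

If $x\equiv x'$, we may take $x'$ to be $x$. Use the switch
$G,\neg\alpha,\neg\beta$, with all copies sharing $x$. The monitors are row
conditions on $x$, and Lemma~\ref{lem:join} combines the models.

If $x\not\equiv x'$, form a path of three copies $G_1,G_2,G_3$, in which
$G_1,G_2$ share $x'$ and $G_2,G_3$ share $x$. Add two row conditions, and note
two ways of meeting them, as follows:
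\[
\begin{array}{l|c|c}
&\text{row conditions}&\text{models of the three copies}\\\hline
a\cup b\in R\ &\ \neg(\beta_1\wedge\beta_2),\ \ \neg(\alpha_2\wedge\alpha_3)\ &
 \ (b,a,b)\ \text{ or }\ (a,b,a)\\
a\cup b\notin R&\beta_1\rightarrow\beta_2,\ \ \alpha_3\rightarrow\alpha_2&
 \ (b,b,b)\ \text{ or }\ (a,a,a)
\end{array}
\]
In both cases the path entails $\alpha_1\vee\beta_3$; in the second case this
uses the fact that $G$ entails $\neg(\alpha\wedge\beta)$. The first triple in
each line falsifies $\alpha_1$, and the second falsifies $\beta_3$. Use the
path as a switch, with $\neg\alpha_1$ and $\neg\beta_3$. Let all paths share
the variable $x$ of $G_1$ and the variable $x'$ of $G_3$, so that the monitors
are row conditions on these two variables.

We check the hypotheses of Lemma~\ref{lem:join}, with the copies of $G$ as
blocks. All cycles of the graph have length $6$. All blocks have the same
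traces and the same row of $o$, and $x\not\equiv x'$; this gives (ii). A cycle
violating (iii) would lead from $x$ to $x'$ and from $x'$ to $x$, either in one
block or in two consecutive blocks of a path. Two such blocks carry the same
model, or else both are contained in the model $a\cup b$. So a single diagram
would have steps leading from $x$ to $x'$ and back. This contradicts foundation
or $x\not\equiv x'$. The reduction is complete, and $R$ is closed under
intersection.

Let $N$ be the smallest member of $R$, and let $x\in y$ hold in $N$. Suppose it
fails in a model $M$ in which $x$ is nonempty. Take two copies $L,L'$ that
share only $o$, and add
\[
x\in y\rightarrow x\in x',\qquad x'\in y'\rightarrow x'\in x,
\]
where primes now denote the second copy. Form the product of $N$ on $L$ with
$M$ on $L'$. Enlarge the row of $x$, and of its equivalents, by a trace of the
second factor that contains $x'$. As $x$ is nonempty in the full model $N$, the
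second factor is unaffected, and no cycle arises. Thus the requests expressing
fullness of the first copy are consistent with the new constraint. By symmetry,
so are those of the second. Lemma~\ref{lem:indep} makes both copies full at
once, and then $x\in x'\in x$, a contradiction. So $N$ is the least model. \qed
\end{proof}

The least model of $L$ may contain a membership $x\in y$, with $x$ nonempty,
that $L$ does not entail. In that case we say that $L$ \emph{gives rise to} the
scheme
\[
\kappa(x,z)\ :=\
\begin{cases}
(x=\varnothing\vee x\in z)\wedge o\notin x&\text{if $L$ entails $o\notin x$},\\
\,x=\varnothing\vee x\in z&\text{otherwise.}
\end{cases}
\]

\begin{lemma}\label{lem:kappa}
If $L$ gives rise to $\kappa$, then $\Sat(\Gamma\cup\{\kappa\})$ is not
\NP-hard either.
\end{lemma}
\begin{proof}
Let $I$ be a $(\Gamma\cup\{\kappa\})$-conjunction. In $I^-$, replace each
$\kappa(x,z)$ by a new copy of $L$ that shares only $o$ and $x$, together with
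$x\in y\rightarrow x\in z$. By (C4) the result entails $I^-$. So its
satisfiability implies that of $I$, by Lemma~\ref{lem:real}.

Conversely, take the diagram of an assignment satisfying $I$, and close its
traces under $\cap$. By (C0) we get a model of $I^-$, since $\kappa$ is
unaffected. Attach the copies of $L$ one at a time. If $x$ is empty, use a
model of $L$ with $x\notin y$. There $x$ is empty too, by (C4), so it can be
treated as $o$. If $x$ is nonempty and $o\notin x$, use a full model of $L$; it
has $o\notin x$, because some model of $L$ makes $x$ empty. If $o\in x$, use a
model of $L$ with $o\in x$, which exists by the definition of $\kappa$. Close
the chosen model under $\cap$, which by (C0) preserves $L$, and apply
Lemma~\ref{lem:join} to the two blocks. The added implication holds in each
case. \qed
\end{proof}

\subsection{Design and analysis of the decision algorithms}

We now drop the assumption that $\Sat(\Gamma)$ is not \NP-hard. A \emph{local
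constraint} is an instance of one formula $c^-$, conjoined with bounds and
membership literals over its own variables. For $\cap$ we also allow,
inductively, instances over those variables of any $\kappa$ to which a local
constraint gives rise. Up to renaming and equivalence, there are finitely many
local constraints.

\begin{lemma}\label{lem:alg}
Suppose that {\rm(C0)} holds, and that every satisfiable local constraint obeys
{\rm(C1)--(C3)} if $\odot=\cup$, or {\rm(C1)} and {\rm(C4)} if $\odot=\cap$.
Then $\Sat(\Gamma)\in\PT$.
\end{lemma}
\begin{proof}
By (C0) and Lemma~\ref{lem:real}, we may replace the input by its
singleton-free version $I$. For each conjunct $c$, with variable set $S_c$,
keep a local constraint $L_c$, initially $c$. We only ever add consequences of
$I$ to it, and we reject if it becomes unsatisfiable. Let $D_c$ and $O_c$ be
the family of traces and the row of $o$ in its full models, and put
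\[
D^*=\{T:\ T\cap S_c\in D_c\text{ for all }c\}.
\]
This family is $\odot$-closed and contains the traces of every model of $I$. It
is described by linearly many Horn or dual Horn clauses, so all the questions
about it below can be answered in polynomial time. Equivalence and emptiness of
variables refer to $D^*$, unless a model is named.

Perform the following steps in order, and return to Step~1 whenever some $L_c$
is strengthened. Each strengthening removes a model of some $L_c$, so there are
$\mathcal O(|I|)$ returns. Note that $x=\varnothing$ is a bound.

\smallskip\noindent\emph{Step 1.} If the restriction of $D^*$ to some $S_c$ is
smaller than $D_c$, add it to $L_c$ as a bound.

\smallskip\noindent\emph{Step 2.} For $\cup$, let $O$ be the greatest member of
$D^*$ with $O\cap S_c\subseteq O_c$ for all $c$. It contains the row of $o$ in
every model of $I$. Add $o\notin y$ to $L_c$ for each $y$ in $O_c\setminus O$.
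For $\cap$, let $O$ be the least member of $D^*$ that includes all $O_c$, and
reject if there is none. Add $o\in y$ to $L_c$ for each $y$ in
$(O\cap S_c)\setminus O_c$.

\smallskip
Past this point, $D^*$ restricts to $D_c$ and $O$ restricts to $O_c$, for every
$c$. Give each empty variable the row $O$.

\smallskip\noindent\emph{Step 3 for $\cup$.} We assign rows to a growing set
$P\in D^*$, initially empty. The invariant is that these rows are included in
$P$, and that every $L_c$ has a full model that agrees with them on
$P\cap S_c$.

A \emph{layer} is a set $A$ disjoint from $P$, together with rows
$r(x)\subseteq P$ for $x$ in $A$, such that:
\begin{itemize}
\item $P\cup A$ and the new rows lie in $D^*$;
\item equivalent variables get equal rows;
\item every $L_c$ has a full model that agrees with the old and new rows on
$(P\cup A)\cap S_c$.
\end{itemize}
Encode a layer by one bit for each possible member of $A$ and one for each
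possible membership, with $r(x)=\emptyset$ when $x$ is outside $P\cup A$.

We claim that the requirements imposed by each $c$ are closed under bitwise
disjunction. Only the third needs proof. Work within $S_c$, and let the full
models $N_0,N_1$ witness $A_0,A_1$, where $P\cup A_0$ and $P\cup A_1$ lie in
$D_c$. By (C2), some full model $N_0'$ has the rows of $N_0$ on $P\cup A_0$ and
those of $N_1$ elsewhere. By (C2) again, some full model $N_1'$ has the rows of
$N_1$ on $P\cup A_1$ and those of $N_0'$ elsewhere. These two differ only in
the rows of $A_0\cap A_1$, which are included in $P$. By (C3) their union is a
full model, and it is the required witness.

Thus layers are the solutions of a dual Horn system of polynomial size, and we
can compute the greatest one. Add it to $P$, and repeat until it is empty.

If all variables outside $P$ are now empty, accept. Indeed, $(D^*,r)$ is a
diagram: equivalent nonempty variables enter $P$ together, the edges out of a
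layer lead to earlier layers, and no edge enters an empty variable. By the
invariant, it restricts to a full model of every $L_c$.

Otherwise add $x=\varnothing$ for all $x$ outside $P$. To see that $I$ entails
this, suppose that some model $M$ of $I$ has a nonempty variable outside $P$.
Realize $M$ by hereditarily finite sets. Let $e$ have maximal rank among the
members of the values of variables outside $P$, and put $A=\tr(e)\setminus P$.
Then $A\neq\emptyset$ and $P\cup A\in D^*$. The variables of $A$ are nonempty
in $M$, and their values have rank above that of $e$. Hence their rows in $M$
are included in $P$. These rows lie in $D^*$ and respect $\equiv$. By (C2),
applied in each $L_c$, they make $A$ a nonempty layer, a contradiction.

\smallskip\noindent\emph{Step 3 for $\cap$.} Let $r_c$ be the row map of the
least model of $L_c$. For each nonempty variable $x$, put
\[
W(x)=\bigcup\{r_c(x'):\ x'\in S_c,\ x'\equiv x\}.
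\]
By (C4), the row of $x$ includes $W(x)$ in every model of $I$ in which $x$ is
nonempty. If no member of $D^*$ includes $W(x)$, add $x=\varnothing$. Otherwise
let $r(x)$ be the least such member. Then $I$ entails
$x=\varnothing\vee x\in z$ for every $z$ in $r(x)$.

Suppose that $x,z$ lie in $S_c$, and that $z$ lies in $r(x)$ but not in
$r_c(x)$. If each membership contributing to $W(x)$ is entailed by its own
local constraint, add $x\in z$ to $L_c$. If one is not, it gives rise to a
scheme $\kappa$, and we add $\kappa(x,z)$ to $L_c$. In either case the addition
follows from $I$ and excludes the current least model of $L_c$.

When no such addition is possible, $r$ restricts to $r_c$ for all $c$, and it
respects $\equiv$. If its graph is acyclic, then $(D^*,r)$ is a model of $I$,
and we accept. Otherwise add $x=\varnothing$ for the variables $x$ on a cycle.
This follows from $I$: were one of them nonempty in a model, it would belong to
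the next, which would then be nonempty too, and so on around the cycle. \qed
\end{proof}

\begin{theorem}\label{thm:dich}
Let $\Gamma$ be a fragment that contains $x=\varnothing$, $x\in y$,
$x\notin y$, and $x=y\odot z$, where $\odot\in\{\cup,\cap,\setminus\}$. If
$\odot\in\{\cup,\cap\}$ and the hypothesis of Lemma~\ref{lem:alg} holds, then
$\Sat(\Gamma)\in\PT$. Otherwise $\Sat(\Gamma)$ is \NP-complete. This criterion
is decidable from $\Gamma$.
\end{theorem}
\begin{proof}
The case of $\setminus$ was settled before Lemma~\ref{lem:expr}. In the other
cases, if $\Sat(\Gamma)$ is not \NP-hard, then Lemmas~\ref{lem:C01},
\ref{lem:C2}, \ref{lem:C3}, and \ref{lem:C4} give the hypothesis of
Lemma~\ref{lem:alg}. For $\cap$ they are applied after adding to $\Gamma$, by
Lemma~\ref{lem:kappa}, the at most two schemes $\kappa$ that arise.

As for decidability, having a given diagram is expressed by a scheme. Hence
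(C0) amounts to finitely many satisfiability tests. The other conditions, and
the schemes $\kappa$, are found by listing the finitely many models of the
finitely many local constraints. \qed
\end{proof}

\section{Related and further work}\label{sec:rel}

The closest classifications in set theory are \cite{I} and \cite{II}, which
treat Boolean relators and membership relators separately. For flat sets,
Bodirsky, Hils, and Krimkevich \cite{BHK} allow arbitrary propositional schemes
and identify a maximal tractable class by means of closure operations. Bodirsky
and Bodor \cite{BB} prove a dichotomy for the first-order expansions of the
basic relations of the region calculus RCC5. Neither of these languages has
membership.

Several of our tools have precedents. Lemma~\ref{lem:indep} is an independence
property of the kind studied for negative Boolean constraints in \cite{MO},
and it is related to the convexity of multilevel syllogistic \cite{CDM}. Here
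it is derived from the absence of \NP-hardness. Step~1 follows the two-level
Horn reasoning of \cite{BHK}. Condition (C2) and the construction by layers are
counterparts of the shuffle closure and the greedy algorithms for temporal
constraints of Bodirsky and K\'ara \cite{BK}. The idea of Sec.~\ref{sec:rich},
that a computation should bind only when the instance spells it out completely,
goes back to Feder and Vardi \cite{FV}. Bodirsky and Grohe \cite{BG} obtain
non-dichotomy results for specially constructed infinite structures, whereas
Theorem~\ref{thm:rich} stays within one fixed, classical language whose
satisfiability problem is in \NP.

Our results leave open the fragments that contain the membership literals but
no Boolean operator. The operator is what lets us impose a condition on a
single row without disturbing the rest of a model, and inclusion alone does not
seem to permit this. They also leave open schemes with arbitrary compound terms
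on the left of $\in$. Finally, we have made no attempt to optimize the
exponents of the two algorithms.

\end{document}
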